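\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mC}{\mathbf C}
\newcommand{\mG}{\mathbf G}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\MW}{\mathbf W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{Poisson Statistics for Girko's Block-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The limiting spectral distribution of $\mI_k\otimes\mA_n+\MW_k\otimes\mB_n$ was found by Girko and by Oraby. We study the spectrum on the scale $1/(nk)$ when $\MW_k$ is a real Wigner matrix with subexponential entries, such as random signs. For non-random blocks with non-atomic limiting spectra, $\mB_n$ bounded and uniformly positive, and $n$ at most polynomial in $k$, we give a necessary and sufficient condition for the statistics in a short energy window to be Poisson. For independent GUE blocks, we prove Poisson statistics at every fixed energy, however $n$ and $k$ tend to infinity.
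\end{abstract}
\maketitle

\section{Introduction and main results}

Given Hermitian matrices $\mA_n,\mB_n$ of order $n$ and $\MW_k$ of order $k$, Girko's block-matrix is
$$\bB_{n,k}=\mI_k\otimes\mA_n+\MW_k\otimes\mB_n .$$
Girko \cite{Girko} found its limiting spectral distribution for non-random blocks, with $\mB_n$ positive definite and $\MW_k$ made of independent signs. Oraby \cite{Oraby} showed, under moment hypotheses, that the limit is a mixture of the limiting spectra of the matrices $\mA_n+t\mB_n$, and computed it for Gaussian blocks.

Both results count the eigenvalues in an interval of fixed length. This paper is about the individual eigenvalues, whose mean distance is of order $1/(nk)$. The eigenvalues of a Wigner matrix repel each other, and so do those of a Gaussian block. We show that the repulsion is lost in the block-matrix. Theorem \ref{main} treats Girko's setting and Theorem \ref{gauss} treats Oraby's Gaussian blocks.

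We write $\mu_{\mA}$ for the spectral measure of $\mA$, $\Tr$ for the trace and $\tr_n=\frac1n\Tr$. A real symmetric matrix $\MW_k=k^{-1/2}(\xi_{ij})$ is called $\mathbf{Wigner}(k)$ if the $\xi_{ij}$, $i\le j$, are independent copies of a variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\bP(|\xi|>x)\le c^{-1}e^{-x^c}$ for some $c>0$. The GOE and the GUE are normalized so that their limiting spectrum is also the semicircle law
$$\gamma(dt)=\rho(t)\,dt,\qquad \rho(t)=\tfrac1{2\pi}\sqrt{(4-t^2)_+}\,.$$

Let $w_1\le\dots\le w_k$ be the eigenvalues of $\MW_k$, let $\la_1(t)\le\dots\le\la_n(t)$ be those of $\mA_n+t\mB_n$, and put $d_j(t)=\min_{l\ne j}|\la_l(t)-\la_j(t)|$. The eigenvalues of $\bB_{n,k}$ are the numbers $\la_j(w_i)$. Its \emph{local spectrum} at the energy $x$ is the point process
$$\Pi_x=\sum_{i,j}\delta_{nk(\la_j(w_i)-x)} .$$
Thus, for a bounded set $I$,
\begin{equation}\label{count}
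\Pi_x(I)=\sum_iN_{x,I}(w_i),\qquad N_{x,I}(t)=\#\Big\{j:\la_j(t)\in x+\frac{I}{nk}\Big\}.
\end{equation}

\begin{thm}\label{main}
Let $k\to\infty$ and $n=n(k)\le k^D$ for some fixed $D$. Let $\MW_k$ be $\mathbf{Wigner}(k)$, and let $\mA_n,\mB_n$ be non-random Hermitian matrices such that:
\begin{enumerate}
\item[(i)] $C_0^{-1}\mI_n\le\mB_n\le C_0\mI_n$ for a constant $C_0$;
\item[(ii)] for each real $t$, $\mu_{\mA_n+t\mB_n}$ converges weakly to a probability measure $\psi(t;\cdot)$.
\end{enumerate}
Then $\nu=\int\psi(t;\cdot)\gamma(dt)$ has a continuous density $g$. Fix $E$ with $g(E)>0$ and $\psi(t;\{E\})=0$ for all $t\in[-2,2]$. Let $\Delta=\Delta_k$ be intervals centered at $E$ with $k^{-1+\eps_0}\le|\Delta|\to0$ for some $\eps_0>0$. The following are equivalent.
\begin{enumerate}
\item[(P)] For all disjoint bounded intervals $I_1,\dots,I_p$ and integers $m_1,\dots,m_p\ge0$,
$$\frac{|\{x\in\Delta:\Pi_x(I_l)=m_l\text{ for all }l\}|}{|\Delta|}\longrightarrow
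\prod_{l=1}^pe^{-g(E)|I_l|}\frac{(g(E)|I_l|)^{m_l}}{m_l!}$$
in probability.
\item[(S)] For every $L>0$,
$$\frac1{n|\Delta|}\int\#\Big\{j:\la_j(t)\in\Delta,\ d_j(t)\le\frac L{nk}\Big\}\,\gamma(dt)\longrightarrow0 .$$
\end{enumerate}
When they hold, for each $s>0$ the proportion of the spacings of $\bB_{n,k}$ in $\Delta$ that exceed $s/(nk\,g(E))$ tends to $e^{-s}$ in probability.
\end{thm}

\begin{rem}
Condition (S) only excludes nearly multiple eigenvalues of $\mA_n+t\mB_n$. It holds if the gaps are much larger than $1/(nk)$, which is about $k$ times smaller than the mean gap. It fails if both blocks are doubled, $\mA_n=\mA'\oplus\mA'$ and $\mB_n=\mB'\oplus\mB'$. The blocks need not commute, and no arithmetic condition is imposed on them.
\end{rem}

For Gaussian blocks, neither the averaging over $x$ nor the bound on $n$ is needed.

\begin{thm}\label{gauss}
Let $\mA_n,\mB_n$ be GUE matrices and let $\MW_k$ be $\mathbf{Wigner}(k)$, all three independent. Let $n\to\infty$ and $k\to\infty$ in any manner. For every $E\in\mathbb R$, the process $\Pi_E$ converges in distribution to the Poisson process of intensity
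$$g(E)=\int\frac1{\sqrt{1+t^2}}\,\rho\Big(\frac E{\sqrt{1+t^2}}\Big)\gamma(dt).$$
\end{thm}

This $g$ is the density found in \cite[Proposition 1]{Oraby}.

Poisson statistics for levels indexed by two quantum numbers were predicted by Berry and Tabor \cite{BT}. The closest rigorous results that we know concern the tensor product of two Haar unitary matrices \cite{TSKZZ,Tkocz}, whose spectrum is built from two independent determinantal processes. For block-matrices with a bounded number of Wigner-type blocks, mesoscopic fluctuations are studied in \cite{KN}.

Neither of our settings has such a product structure. In Theorem \ref{gauss}, any two of the $k$ matrices $\mA_n+w_i\mB_n$ with different $w_i$ determine all the others. In Theorem \ref{main}, formula \eqref{count} counts the eigenvalues of a possibly discrete matrix in $n$ scattered intervals, whose length can be as small as $k^{-D-1}$. Fixed energy universality \cite{BEYY} concerns one energy and the scale $1/k$; see \cite{Jiang} for a form of independence between different energies. Below that scale, the universality results of \cite{Bourgade} need smooth entries, and those of \cite{Zhang} reach $k^{-3/2+\eps}$ for laws with sufficiently many atoms. The least singular value bound of \cite{CJMS} covers signs and much smaller scales, but only up to a constant factor. Proposition \ref{thin} below gives the joint asymptotics that we need.

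\section{Proof of Theorem \ref{main}}

Put $\Omega_\kappa=[-2+\kappa,2-\kappa]$, and let $\cN(S)$ be the number of $w_i$ in $S$. The theorem rests on the following statement.

\begin{prop}\label{thin}
Fix $\kappa,D,p$. Let $S^1,\dots,S^p\subset\Omega_\kappa$ be disjoint non-random sets depending on $k$, each a union of at most $k^D$ intervals. Assume that their union $S$ has measure $O(1/k)$.
\begin{enumerate}
\item[(a)] The total variation distance between the laws of $(\cN(S^l))_{l\le p}$ for $\mathbf{Wigner}(k)$ and for the GOE tends to $0$.
\item[(b)] If $k\gamma(S^l)\to\theta_l$ and $k\sup_y|S\cap[y,y+1/k]|\to0$, then the $\cN(S^l)$ converge jointly to independent Poisson variables with means $\theta_l$.
\end{enumerate}
\end{prop}

We first compare $\MW_k$ with the GOE slightly below the scale $1/k$. Then we show that smaller polynomial scales carry no further information.

\subsection{Known results}
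An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(k^{-A})$ for every $A$. Let $\bar w_i$ be the $i/k$-quantile of $\gamma$. The estimates below are uniform over entry laws with a common tail bound.

\begin{lem}\label{known}
Let $\MW$ be $\mathbf{Wigner}(k)$ or GOE, and fix $\kappa,\eps>0$.
\begin{enumerate}
\item[(a)] \cite{EYY2,BGK} W.o.p., $|w_i-\bar w_i|\le k^{-2/3+\eps}\min(i,k+1-i)^{-1/3}$ for all $i$, all unit eigenvectors satisfy $\|u\|_\infty^2\le k^{-1+\eps}$, and the entries of $(\MW-z)^{-1}$ are bounded by $k^\eps(1+1/(k|\Im z|))$.
\item[(b)] \cite[Theorem 3.1]{Bourgade} Let $w(s)$ and $\tilde w(s)$ be Ornstein--Uhlenbeck Dyson Brownian motions with the same driving noise, started from the spectra of $\MW$ and of an independent GOE matrix. For $k^{-1/2}\le s\le1$ and $\bar w_i\in\Omega_\kappa$, w.o.p.,
$$k(w_i(s)-\tilde w_i(s))=\sum_jp_s(\bar w_i,\bar w_j)(w_j(0)-\tilde w_j(0))+O(k^\eps s),$$
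where $p_s(x,y)=s/((x-y)^2+\pi^2\rho(x)^2s^2)$.
\item[(c)] \cite[Proposition 4.1, Lemma 4.2]{LS} Let $f$ be smooth, with $f'$ supported in $\Omega_\kappa$, $\|f\|_\infty+\|f'\|_1\le C$ and $\|f''\|_1\le k^{1/10}$. For real $|\omega|\le k^{1/50}$,
$$\E e^{\ii\omega(\Tr f(\MW)-k\int fd\gamma)}=e^{\ii\omega M(f)-\omega^2(V_0(f)+V_1(f))/2}+O(k^{-1/4}).$$
Here $M$ is a linear form and $V_1$ a quadratic form, both bounded for $\|\cdot\|_\infty$, and
$$V_0(f)=\frac1{2\pi^2}\iint_{[-2,2]^2}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\frac{(4-xy)\,dx\,dy}{\sqrt{4-x^2}\sqrt{4-y^2}} .$$
\item[(d)] On $\Omega_\kappa^m$, the correlation functions of the GOE satisfy $R_m\le(Ck)^mm^{m/2}$. Moreover, $k^{-m}R_m(t_1,\dots,t_m)-\prod_j\rho(t_j)\to0$ uniformly as $k$ and $k\min_{i\ne j}|t_i-t_j|$ tend to infinity.
\end{enumerate}
\end{lem}

In \cite{Bourgade} the error in (b) is $k^\eps/(ks)$, with a kernel equal to $p_s(1+O(s))$; our form follows by (a). The case of two GOE matrices follows by comparing both with one Wigner matrix.

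Part (d) is read off from the Pfaffian formula \cite{Mehta}. By the Christoffel--Darboux formula and the Plancherel--Rotach asymptotics, the entries $\mathsf S,\mathsf D,\mathsf I$ of its kernel satisfy
$$k^{-1}|\mathsf S(x,y)|+k^{-2}|\mathsf D(x,y)|\le\frac C{1+k|x-y|},\qquad|\mathsf I(x,y)|\le C$$
on $\Omega_\kappa^2$, with $\mathsf S(x,x)/k\to\rho(x)$ and $\mathsf D(x,x)=0$. Each term of the Pfaffian has as many factors $\mathsf D$ as factors $\mathsf I$. This gives the limit, and Hadamard's inequality gives the bound.

\subsection{Comparison at several energies}
For $t_1,\dots,t_m\in\Omega_\kappa$ and $Q\in C_c^\infty((-1,1)^m)$, let
$$\Sigma(Q)=\sum_{i_1,\dots,i_m\text{ distinct}}Q\big(k(w_{i_1}-t_1),\dots,k(w_{i_m}-t_m)\big).$$
The next proof adapts the Fourier argument of \cite{BEYY}.

\begin{lem}\label{several}
There is $p=p(m)$ such that, for every $\delta>0$, there is $c>0$ with
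$$|\E_{\rm Wigner}\Sigma(Q)-\E_{\rm GOE}\Sigma(Q)|\le\delta\|Q\|_1+k^{-c}\|Q\|_{C^p}$$
for all large $k$, uniformly in $Q$ and in $t_1,\dots,t_m\in\Omega_\kappa$.
\end{lem}

\begin{proof}
The small number $\eps>0$ is chosen last. By the pigeonhole principle, there is $s=k^{-\tau}$ with $\tau\in\{9^{-l}/100:0\le l\le m^2\}$ such that no distance $|t_i-t_j|$ lies in $(s^3,s^{1/3})$. The relation $|t_i-t_j|\le s^3$ then splits the indices into classes. Write $[j]$ for the class of $j$, and pick one point $t_J$ from each class $J$.

\emph{Step 1: adding a Gaussian component.}
By \cite[Lemma 3.4]{EYY1}, there is a Wigner matrix $\MW^0$ such that the off-diagonal entries of $e^{-s/2}\MW^0+(1-e^{-s})^{1/2}{\rm GOE}$ have the same first three moments as those of $\MW$. Their fourth moments differ by $O(sk^{-2})$, and the diagonal variances differ by $O(s/k)$.

By inclusion--exclusion and Fourier series, $\Sigma(Q)$ is a combination of products of traces of smooth functions on the scale $1/k$. The Helffer--Sj\"ostrand formula and Lemma \ref{known}(a) bound its first five derivatives in any entry by $k^{\eps}\|Q\|_{C^p}$ w.o.p. Exchanging the entries one at a time, as in \cite{TV,EYY1}, therefore changes $\E\Sigma(Q)$ by $O(k^\eps(s+k^{-1/2})\|Q\|_{C^p})$. So we may replace the spectrum of $\MW$ by $w(s)$, started from $\MW^0$.

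\emph{Step 2: reduction to a random shift.}
Let $f_J$ be the primitive, vanishing at $-2$, of $\chi\,p_s(t_J,\cdot)$. Here $\chi$ is a smooth cutoff equal to $1$ on $\Omega_{\kappa/2}$ and supported in $\Omega_{\kappa/4}$. Put $Z_J(w)=\sum_i(f_J(w_i)-f_J(\bar w_i))$. By Lemma \ref{known}(a),(b) and Taylor's formula, w.o.p.\ $|Z_J|\le k^\eps$ at both initial data, and
$$k\,w_i(s)=k\,\tilde w_i(s)-Z_{[j]}(\tilde w(0))+Z_{[j]}(w(0))+O(k^\eps s)$$
whenever $|\bar w_i-t_j|\le k^{-1/2}$. For $v=(v_J)$, define
$$F(v)=\chi_0(k^{-2\eps}v)\,\E\sum_{\text{distinct}}Q\Big(\big(k(\tilde w_{i_j}(s)-t_j)-Z_{[j]}(\tilde w(0))+v_{[j]}\big)_j\Big),$$
where $\chi_0$ is a smooth bump equal to $1$ on the unit ball. If $p$ is large, then
\begin{equation}\label{Fhat}
\int(1+|\omega|)|\widehat F(\omega)|\,d\omega\le k^{C\eps}\|Q\|_{C^p}.
\end{equation}
Let $a_W(v)$ be the expectation of $\Sigma(Q)$ for $w(s)$, with the $j$th argument of $Q$ shifted by $v_{[j]}$. Since $w(0)$ is independent of the path $\tilde w$,
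\begin{equation}\label{shift}
a_W(v)=\E F\big(v+Z(w(0))\big)+O(k^{C\eps}s\|Q\|_{C^1}),\qquad|v|\le k^\eps .
\end{equation}
The same holds for the function $a_G$ obtained when $w(0)$ is a GOE spectrum. By Lemma \ref{known}(d), $|a_G(v)|\le C\|Q\|_1$ in this range.

\emph{Step 3: comparing the shifts.}
Put $f_\omega=\sum_J\omega_Jf_J$, and take $J$ with $|\omega_J|$ maximal. For $x,y\in[s^{2/3},s^{1/2}]$ we have $|f_\omega(t_J+x)-f_\omega(t_J-y)|\ge c|\omega|$. Hence $V_0(f_\omega)\ge c|\omega|^2\log k$.

Let $\phi_W,\phi_G$ be the characteristic functions of $Z(w(0))$ in the two cases. By Lemma \ref{known}(c), both are $O(k^{-c|\omega|^2}+k^{-1/4})$ for $|\omega|\le k^{1/50}$. For bounded $\omega$, we have $\phi_W=e^P\phi_G+O(k^{-1/4})$, where $P$ is a quadratic polynomial with bounded coefficients and $P(0)=0$.

Fix a small $\omega_0>0$ and define $h$ by
$$\int h(v)e^{\ii\omega\cdot v}dv=(e^{P(\omega)}-1)\chi_0(\omega/\omega_0).$$
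By scaling, $\|h\|_1\le C\omega_0$, and $h$ decreases rapidly. Also $\phi_W=(1+\widehat h)\phi_G+O(k^{-c'})$ for $|\omega|\le k^{1/50}$, with $c'=c'(\omega_0)>0$. Fourier inversion, \eqref{Fhat} and \eqref{shift} give
$$a_W(0)-a_G(0)=\int_{|v|\le k^\eps}h(v)a_G(v)\,dv+O\big(k^{C\eps}(s+k^{-c'}+k^{-1/50})\|Q\|_{C^p}\big).$$
The integral is at most $C\omega_0\|Q\|_1$ in modulus. Choose $\omega_0$ small, and then $\eps$.
\end{proof}

Take $m=2$ and sum over $O(k)$ energies. The expected number of pairs in $\Omega_\kappa$ at distance at most $\delta/k$ is then at most $(C\delta+o(1))k$. We recover the known fact that
\begin{equation}\label{fewgaps}
k^{-1}\#\{i:w_{i+1}-w_i\le\delta_k/k\}\to0\ \text{ in probability, whenever }\delta_k\to0 .
\end{equation}

\subsection{Scales below the level spacing}
The first lemma uses an argument of \cite{ESY}; see \cite{Nguyen} for much sharper bounds.

\begin{lem}\label{crowd}
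Let $\MW$ be $\mathbf{Wigner}(k)$ or GOE. For $0<\alpha<1/4$ and $A>0$ there is $r$ such that, with probability $1-O(k^{-A})$, no interval of length $\ell=k^{-1-\alpha}$ contains more than $r$ eigenvalues.
\end{lem}

\begin{proof}
Suppose that $r+1$ eigenvalues lie within $\ell$ of a given point $t$, and let $R=(\MW-t-\ii\ell)^{-1}$. Then $|R_{ii}|\ge k^\alpha/2$ for some $i$. By interlacing, the minor without the $i$th row and column has $r$ eigenvalues within $\ell$ of $t$. Let $u_1,\dots,u_r$ be their eigenvectors, and let $k^{-1/2}X$ be the removed column. The imaginary part of Schur's formula gives $\sum_a\langle X,u_a\rangle^2\le4k^{-2\alpha}$.

Condition on a minor with delocalized eigenvectors. The characteristic function of $(\langle X,u_a\rangle)_a$ is then at most $e^{-c|\theta|^2}$ in modulus for $|\theta|\le k^\alpha$. By Esseen's inequality, the event has probability $O_r(k^{-\alpha r})$. Sum over $i$ and over an $\ell$-spaced grid of points $t\in[-3,3]$, and take $r$ large.
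\end{proof}

\begin{lem}\label{smooth}
Fix $m$, $\kappa$, $D\ge1$ and $0<\eps<1/2$. For every sufficiently small $\alpha>0$ there is $K\in C_c^\infty(-1,1)$, with $\int K=1$ and $\|K\|_1\le2$, such that the following holds. Put $\ell=k^{-1-\alpha}$, and let $t_1,\dots,t_m\in\Omega_\kappa$ be at mutual distances at least $10\ell$. Let each $\Phi_j(\MW)$ be of the form $\sum_af_j(w_a)$ or $\sum_{a\ne b}f_j(w_a,w_b)$. Assume that $|f_j|\le1$, that $f_j$ is $k^D$-Lipschitz, and that it vanishes unless its arguments are within $\ell$ of $t_j$. Then, for $\mathbf{Wigner}(k)$ and for the GOE,
$$\E\prod_j\Phi_j(\MW)=\E\prod_j\int\Phi_j(\MW+k^{-1-\eps}y\,\mI_k)K(y)\,dy+O(k^{-D}).$$
\end{lem}

The proof resamples a few entries and applies Weyl differencing of high order. Differencing was used for quadratic statistics by G\"otze \cite{Gotze}, and a related decoupling for symmetric sign matrices in \cite{CTV}. The restriction in Step 5 is analogous to the monotonicity of analytic rank \cite{Lovett}.

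\begin{proof}
Put $D_1=2D+1$, $q=\lceil4D_1\rceil$, $\beta=\eps/(2q+1)$ and $\sigma_0=k^{-\beta}$. Assume $\alpha\le\beta/(100q)$. Write $\MW=k^{-1/2}\sum_e\xi_eV_e$. Here $e$ runs over the $\bar k=k(k+1)/2$ positions on and above the diagonal, the $\xi_e$ are i.i.d., and the $V_e$ are the elementary symmetric matrices, with a factor $\sqrt2$ on the diagonal for the GOE.

By Lemmas \ref{known}(a) and \ref{crowd}, there is a constant $r$ such that the following hold outside an event of probability $O(k^{-D-2m})$:
\begin{itemize}
\item $\|\MW\|\le3$, $|\xi_e|\le k^\alpha$, and the eigenvectors satisfy $\|u_a\|_\infty^2\le k^{-1+\alpha}$;
\item every interval of length $1/k$ contains at most $k^\alpha$ eigenvalues;
\item each $[t_j-4\ell,t_j+4\ell]$ contains at most $r$ eigenvalues, and each $[t_j,t_j+k^{-1+\alpha}]$ contains at least $k^{\alpha/2}$.
\end{itemize}
Since $|\Phi_j|\le k^2$, the exceptional event is negligible. We fix $\MW$ with these properties. Constants may depend on all the fixed parameters, including $r$.

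Choose $2q\lceil k\sigma_0^2\rceil$ distinct positions $e_1,e_2,\dots$ uniformly at random, and take fresh copies $\xi'_l$ of the entry variable. Set
$$Y=k^{-1/2}\sum_l(\xi_l'-\xi_{e_l})V_{e_l}.$$
Unconditionally, $\MW+Y$ has the law of $\MW$. So it suffices to prove the assertion for $\MW+Y$, with the expectation taken over $Y$ only.

Independent uniform positions would be distinct with probability at least $1/2$. Hence, in bounding the expectation of a nonnegative quantity, we may take the positions independent at the cost of a factor $2$.

\emph{Step 1: a norm for the perturbation.}
Let $\Lambda=\sum_j(|\MW-t_j|+\ell)^{-1}$, and define the Hilbert norm $\|Y\|_*=\|\Lambda^{1/2}Y\Lambda^{1/2}\|_{\rm HS}$. The listed properties give $\Tr\Lambda\le k^{1+3\alpha}$ and $\Lambda_{ii}\le k^{4\alpha}$. Thus $\|V_e\|_*\le2k^{4\alpha}$. Each term of $Y$ has mean $-\MW/\bar k$, whose norm is $O(k^{3\alpha-1})$.

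Let $X$ be a sum of $O(L)$ of these terms, where $L\le k$. The moment inequality for independent vectors in a Hilbert space gives
\begin{equation}\label{moment}
(\E\|X\|_*^s)^{1/s}\le C_sk^{5\alpha}\sqrt{L/k}\qquad\text{for every }s\ge2 .
\end{equation}
The same holds if the $\xi_{e_l}$ are replaced by further fresh copies $\xi_l''$.

\emph{Step 2: reduction to small matrices.}
We use analytic perturbation theory \cite{Kato}. Choose a circle $\Gamma_j$ with center $t_j$ and radius in $[2\ell,3\ell]$, at distance at least $c\ell$ from the spectrum of $\MW$. Let $U_j$ have as columns the at most $r$ eigenvectors whose eigenvalues lie inside $\Gamma_j$.

On $\Gamma_j$ we have $\|\Lambda^{-1/2}(z-\MW)^{-1}\Lambda^{-1/2}\|\le C$. Hence the Neumann series for $(z-\MW-Y)^{-1}$ converges there for all complex symmetric $Y$ with $\|Y\|_*\le c_0$, where $c_0>0$ is a constant. For $l=0,1$, put
$$M_j^{(l)}=\frac1{2\pi\ii}\oint_{\Gamma_j}(z-t_j)^l\,U_j^T(z-\MW-Y)^{-1}U_j\,dz .$$
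Since $\|\Lambda\|\le m/\ell$, we have $M_j^{(0)}=\mI+O(\|Y\|_*)$ and $M_j^{(1)}=O(\ell)$. After decreasing $c_0$, the matrix
$$h_j(Y)=k\,(M_j^{(0)})^{-1/2}M_j^{(1)}(M_j^{(0)})^{-1/2}$$
is holomorphic on this ball and has norm at most $1$.

For real $Y$, let $P_j$ be the spectral projection of $\MW+Y$ inside $\Gamma_j$. Then $P_jU_j(M_j^{(0)})^{-1/2}$ is an isometry onto its range. So $h_j$ is real symmetric, and the eigenvalues of $t_j+h_j/k$ are exactly those of $\MW+Y$ inside $\Gamma_j$. By \eqref{moment}, $Y$ lies in the ball w.o.p.; outside it we set $h_j=0$. If some $U_j$ is empty, both products in the lemma vanish on the ball, so we assume that none is.

For real symmetric matrices $\Xi=(\Xi_j)$, put $\phi(Y)=\sum_j\Tr(\Xi_jh_j(Y))$. Let $|\Xi|$ be the largest modulus of an entry. We claim that, for every $A$,
\begin{equation}\label{decay}
\E e^{\ii\phi(Y)}=O(k^{-A})\qquad\text{uniformly for }k^{\eps/2}\le|\Xi|\le k^{D_1}.
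\end{equation}

\emph{Step 3: a large diagonal part of the $q$th derivative.}
By Cauchy's estimates, the derivative of $\phi$ at $0$ of any fixed order has norm $O(|\Xi|)$ with respect to $\|\cdot\|_*$. Let $T$ be the symmetric $q$-linear form given by the $q$th derivative.

Choose $j$ and indices $a,b$ inside $\Gamma_j$, possibly equal, with $|(\Xi_j)_{ab}|=|\Xi|$. Consider the eigenvalues in $[t_j,t_j+k^{-1+\alpha}]$ that lie outside all the circles. From their indices, form $R\ge ck^{\alpha/2}$ disjoint lists $(i^s_1,\dots,i^s_{q-1})$, $1\le s\le R$. Put $i_0^s=a$, $i_q^s=b$ and
$$Z_l^s=u_{i^s_{l-1}}u_{i^s_l}^T+u_{i^s_l}u_{i^s_{l-1}}^T,\qquad1\le l\le q .$$

Take $Y=\sum_ly_lZ_l^{s_l}$ and expand the resolvent modulo the squares $y_l^2$. A nonconstant term of its compression is a walk that starts and ends inside a circle and uses each of the $q$ edges at most once. Such a walk exists only if all $s_l$ have a common value $s$, and it then runs through the whole list.

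In that case put $\varpi(z)=\prod_{l=1}^{q-1}(z-w_{i_l^s})^{-1}$. Let $J=\mathbf e_a\mathbf e_b^T+\mathbf e_b\mathbf e_a^T$, where $\mathbf e_a=U_j^Tu_a$. Then
$$U_j^T(z-\MW-Y)^{-1}U_j\equiv U_j^T(z-\MW)^{-1}U_j+\frac{y_1\cdots y_q\,\varpi(z)}{(z-w_a)(z-w_b)}\,J .$$
By residues, the coefficient of $y_1\cdots y_q$ in $h_j$ is $\frac k2(\varpi(w_a)+\varpi(w_b))J$. The other $h_{j'}$ do not change. All the $w_{i_l^s}$ with $0<l<q$ lie to the right of $w_a$ and $w_b$, so the two values of $\varpi$ have the same sign. Therefore
\begin{equation}\label{diag}
\begin{gathered}
T[Z_1^{s_1},\dots,Z_q^{s_q}]=0\quad\text{unless }s_1=\dots=s_q,\\
|T[Z_1^s,\dots,Z_q^s]|\ge c\,|\Xi|\,k^{q-q\alpha}.
\end{gathered}
\end{equation}

\emph{Step 4: differencing.}
Define $\sigma$ by $|\Xi|\sigma^q=\sigma_0^{-1/2}$. In the range of \eqref{decay} we have $k^{-1/4}\le\sigma\le\sigma_0$. Put $L=\lceil k\sigma^2\rceil$, and split $Y=Y'+Y''$, where $Y''$ consists of the first $2qL$ terms.

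Since $\|Y\|_*\le\sigma_0^{1/2}$ w.o.p., we may replace $\phi$ by a Taylor polynomial of large fixed degree, with error $O(k^{-A})$. Write this polynomial as
$$P+\tfrac1{q!}T[Y'',\dots,Y'']+\mathcal R,$$
where $P$ collects the terms of degree less than $q$ in $Y''$. Every term of $\mathcal R$ has at least $q$ factors $Y''$ and at least one more factor. By \eqref{moment}, each $L^s$ norm of $\mathcal R$ is $O(k^{5\alpha(q+1)}|\Xi|\sigma^q\sigma_0)=O(\sigma_0^{1/4})$. So $e^{\ii\mathcal R}$ may also be replaced by a Taylor polynomial in $\mathcal R$ of fixed degree, with error $O(k^{-A})$.

Condition on the positions and on $Y'$, with $\|Y'\|_*\le1$. The last polynomial is a sum of $k^{O(1)}$ monomials of bounded degree in the $\xi_l'$, $l\le2qL$, with coefficients of size $k^{O(1)}$.

For a given monomial, choose $q$ disjoint blocks of $L$ variables that do not occur in it, and fix all the other variables. Apply the Cauchy--Schwarz inequality once for each block. The resulting $q$-fold difference annihilates every term of the phase that has degree less than $q$ in the block variables. Thus the conditional expectation of the monomial times $e^{\ii(P+T[Y'',\dots,Y'']/q!)}$ is at most $C\,\mathsf b^{2^{-q}}$ in modulus, where
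$$\mathsf b=\E\big(e^{\ii T[X_1,\dots,X_q]}\,\big|\,\text{positions}\big)\ge0,\qquad
X_l=k^{-1/2}\sum_{i\in\text{block }l}(\xi_i'-\xi_i'')V_{e_i}.$$
By Jensen's inequality, \eqref{decay} will follow once we show that $\E e^{\ii T[X_1,\dots,X_q]}$ is smaller than every power of $k$. Since $\mathsf b\ge0$, we may take the positions independent. The $X_l$ are then independent.

\emph{Step 5: passing to Gaussian matrices.}
Let $\mG$ be $\sqrt k$ times a GOE matrix. If $\theta$ is a real linear form with $\max_e|\theta(V_e)|\le c\sqrt k$, then
\begin{equation}\label{replace}
\begin{split}
\E e^{\ii\theta(X_l)}&=\Big(\frac1{\bar k}\sum_e\big|\E e^{\ii\xi\theta(V_e)/\sqrt k}\big|^2\Big)^L\\
&\le\exp\Big(-\frac{c\sigma^2}{k^2}\sum_e\theta(V_e)^2\Big)\le\E e^{\ii\theta(c_1\sigma\mG/k)} .
\end{split}
\end{equation}
We use this to replace $X_1,\dots,X_q$ successively by independent matrices $c_1\sigma\mG_l/k$, which also satisfy \eqref{moment}. At each stage $\theta$ is $T$ with the other $q-1$ arguments fixed. The condition for \eqref{replace} holds w.o.p., because
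$$k^{-1/2}|\theta(V_e)|\le k^{6q\alpha-1/2}|\Xi|\sigma^{q-1}\le k^{6q\alpha+\beta/2-1/4}\to0 .$$

The characteristic function of a centered Gaussian vector can only increase when an independent summand is dropped. By orthogonal invariance, we may therefore replace each $\mG_l$ in turn by $\sum_sg_l^sZ_l^s$, with independent standard normal $g_l^s$. By \eqref{diag}, what remains is
$$\prod_{s=1}^R\E e^{\ii\vartheta_sg_1\cdots g_q},\qquad|\vartheta_s|\ge c\sigma_0^{-1/2}k^{-q\alpha}\ge1 .$$
Each factor is at most $\E e^{-g_2^2\cdots g_q^2/2}<1$. The product is at most $\exp(-ck^{\alpha/2})$, and \eqref{decay} is proved.

\emph{Step 6: Fourier inversion.}
The vector $h=(h_j)$ has dimension at most $mr^2$. Let $F(h)$ be $\prod_j\Phi_j(t_j+h_j/k)$ times a smooth compactly supported cutoff, equal to $1$ when all $\|h_j\|\le2$. Let $\tilde F$ be its average over the shifts $h_j\mapsto h_j+k^{-\eps}y_j\mI$ with weight $\prod_jK(y_j)$. We must bound $\E(F-\tilde F)(h)$.

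Both functions are $O(k^D)$-Lipschitz. Convolving them with a Gaussian of width $k^{-2D}$ changes them by $O(k^{-D})$. As $\widehat F$ is bounded, it remains to estimate
$$\int\Big|1-\prod_j\widehat K(k^{-\eps}\Tr\Xi_j)\Big|\,e^{-ck^{-4D}|\Xi|^2}\,|\E e^{\ii\phi(Y)}|\,d\Xi .$$
The region $|\Xi|>k^{D_1}$ is negligible because of the Gaussian factor. The region $k^{\eps/2}\le|\Xi|\le k^{D_1}$ is negligible by \eqref{decay}. If the moments of $K$ of orders $1,\dots,M$ vanish, the remaining region contributes $O(k^{\eps(mr^2-M)/2})$. This is $O(k^{-D})$ for large $M$.

Such a $K$ with $\|K\|_1\le2$ exists. Take a very narrow probability density, and correct its small moments by fixed smooth functions of integral zero.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{thin}}]
We compare the mixed factorial moments of a fixed order $m$. Fix $\delta>0$. Take $c$ and $p'$ so that Lemma \ref{several} holds with the norm $C^{p'}$ for all orders up to $2m$, and take $0<\eps<\min(c,1)/(2p'+4m)$. Put $D'=(2m+1)(D+2)$. Let $\alpha<\eps$ be small enough for Lemma \ref{smooth} with the exponent $D'+1$ and all these orders, and put $\ell=k^{-1-\alpha}$.

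Cut the sets $S^l$ into at most $k^{D+1}$ intervals of length at most $k^{-1-\eps}$, called cells. Bound the indicator of each cell above and below by $k^{D'}$-Lipschitz functions $0\le f^\pm\le1$ with $L^1$ error $O(k^{-D'})$. Call a tuple of cells \emph{separated} if their centers are at mutual distances at least $10\ell$.

For a separated $m$-tuple, Lemma \ref{smooth} replaces $\prod_j\Tr f_j^\pm(\MW)$ by $\Sigma(Q)$, where
$$\|Q\|_1\le2^m\prod_jk\|f_j^\pm\|_1,\qquad\|Q\|_{C^{p'}}\le Ck^{\eps(p'+m)}\prod_jk\|f_j^\pm\|_1 .$$
Apply Lemma \ref{several} and sum over the cells. Lemma \ref{known}(d) shows that the choice between $f^+$ and $f^-$ is immaterial for the GOE. Hence the contributions of separated tuples to a factorial moment, in the two ensembles, differ by at most $C\delta+o(1)$, with $C$ independent of $\delta$. In the same way, the expected number of separated $2m$-tuples of eigenvalues in $S$ is bounded.

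Next apply Lemma \ref{smooth}, with $\alpha/2$ in place of $\alpha$, to the single function $f^+(x)\chi((x-y)/\ell)$. Here $0\le\chi\le1$ is a smooth bump equal to $1$ on $[-11,11]$. The resulting $Q$ has $\|Q\|_1\le Ck^{1-\alpha}\|f^+\|_1$ and $\|Q\|_{C^{p'}}\le Ck^{1+\eps(p'+1)}\|f^+\|_1$. Use Lemmas \ref{several} and \ref{known}(d), and sum over the cells. With probability tending to $1$, no eigenvalue in $S$ has a neighbor within $11\ell$, so all tuples are separated.

By Lemma \ref{crowd}, there is a constant $r$ such that, outside an event of probability $O(k^{-2m})$, the number of separated $2m$-tuples is at least $\prod_{i<2m}(\cN(S)-ir)_+$. So $\E\,\cN(S)^{2m}$ is bounded. By the Cauchy--Schwarz inequality, the non-separated $m$-tuples contribute $o(1)$. Since $\delta$ is arbitrary, all mixed factorial moments agree up to $o(1)$.

By Lemma \ref{known}(d), their subsequential limits are at most $C^mm^{m/2}$, so they determine a law. This proves (a). Under the hypothesis of (b), the tuples in $S^m$ with two coordinates within $L/k$ have measure $o(k^{-m})$ for every fixed $L$. Lemma \ref{known}(d) then shows that the GOE factorial moments converge to the Poisson ones.
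\end{proof}

\subsection{From the Wigner matrix to the block-matrix}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By (i), each $\la_j$ is increasing with slopes in $[C_0^{-1},C_0]$. So, for an interval $I$, the function $N_{x,I}$ is a sum of $n$ indicators of intervals of length at most $C_0|I|/(nk)$. We need four facts about it.

\emph{The intensity.}
Put $\mC(x)=\mB_n^{-1/2}(x-\mA_n)\mB_n^{-1/2}$. By the law of inertia, the number of $\la_j(t)\le x$ equals the number of eigenvalues of $\mC(x)$ in $[t,\infty)$. Integrate against $\gamma(dt)$ and differentiate in $x$. This gives the classical spectral averaging formula: the measure $\int\mu_{\mA_n+t\mB_n}\gamma(dt)$ has density
$$g_n(x)=\tr_n\big(\mB_n^{-1}\rho(\mC(x))\big).$$
These functions are uniformly bounded. They are also equicontinuous, because $\rho$ is a uniform limit of Lipschitz functions, and these act in a Lipschitz way for the Hilbert--Schmidt norm. By (ii), $g_n$ converges locally uniformly to a continuous density $g$ of $\nu$. Hence
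\begin{equation}\label{intensity}
k\int N_{x,I}\,d\gamma\to g(E)|I|\qquad\text{uniformly in }x\in\Delta .
\end{equation}

\emph{No concentration.}
For $x\in\Delta$ and some $\delta_k\to0$,
\begin{equation}\label{diffuse}
\sup_{|y|\le2}k\int_y^{y+1/k}N_{x,I}(t)\,dt\le C\sup_{|y|\le2}\mu_{\mA_n+y\mB_n}([E-\delta_k,E+\delta_k])\to0 .
\end{equation}
Indeed, if $y_k\to y$, then $\mu_{\mA_n+y_k\mB_n}$ converges to $\psi(y;\cdot)$, which has no atom at $E$.

\emph{The edges.}
Let $\Delta'=\Delta+I/(nk)$. Each $\la_j^{-1}(\Delta')$ is an interval of length $O(|\Delta|)$, and $|\Delta|\ge k^{-1+\eps_0}$. By Lemma \ref{known}(a), w.o.p.,
\begin{equation}\label{edge}
\begin{split}
\frac1{|\Delta|}\int_\Delta\sum_{w_i\notin\Omega_\kappa}N_{x,I}(w_i)\,dx
&\le\frac{|I|}{nk|\Delta|}\sum_j\cN\big(\la_j^{-1}(\Delta')\setminus\Omega_\kappa\big)\\
&\le C\sqrt\kappa+o(1).
\end{split}
\end{equation}
Also, restricting the integral in \eqref{intensity} to $\Omega_\kappa$ changes it by $O(\sqrt\kappa)$.

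\emph{Multiplicities.}
Put $e_I(x)=k\int N_{x,I}\mathbf 1_{\{N_{x,I}\ge2\}}d\gamma$. Then (S) holds if and only if the mean of $e_I$ over $\Delta$ tends to $0$ for every bounded interval $I$. Indeed, by Fubini's theorem, this mean is at most $|I|$ times the expression in (S) with $L=|I|$, plus a boundary term $O(1/(nk|\Delta|))$. For $I=[-2L,2L]$, it is at least $L$ times the expression in (S).

Now assume (S), and let $I$ be an interval containing all the $I_l$. Take $x,x'$ independent and uniform in $\Delta$. For every $t$, the mean of $N_{x',I}(t)$ is at most $|I|/(k|\Delta|)=o(1)$. Together with the bound on $e_I$, this shows that the set
$$S^0=\{t\in\Omega_\kappa:N_{x,I}(t)+N_{x',I}(t)\ge2\}$$
has measure $o(1/k)$, except for a vanishing proportion of pairs $(x,x')$.

The $2p$ subsets of $\Omega_\kappa\setminus S^0$ on which $N_{x,I_l}=1$, respectively $N_{x',I_l}=1$, are disjoint. Each is a union of $O(n)$ intervals, and $k$ times its $\gamma$-measure is $g(E)|I_l|+O(\sqrt\kappa)+o(1)$. By \eqref{diffuse}, Proposition \ref{thin}(b) applies along subsequences to these sets and to $S^0$.

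Use \eqref{count} and \eqref{edge}, and let $\kappa\to0$. The variables $\Pi_x(I_l)$ and $\Pi_{x'}(I_l)$ converge jointly to $2p$ independent Poisson variables. So the left side of (P) has the stated limit in expectation, and its variance tends to $0$. This proves (P).

Conversely, apply Proposition \ref{thin}(b) to the single set $\{t\in\Omega_\kappa:N_{x,I}(t)\ge1\}$, without assuming (S). In mean over $x\in\Delta$, this gives
$$\bP(\Pi_x(I)=0)=e^{-k\gamma\{N_{x,I}\ge1\}}+o(1)\ge e^{-g(E)|I|}\big(1+\tfrac12e_I(x)\big)+o(1).$$
So (P) forces the mean of $e_I$ to vanish in the limit, which is (S).

Finally, let $s_i/(nk)$ be the lengths of the intervals into which the eigenvalues cut $\Delta$. Property (P) with $I_1=[0,s]$ and $m_1=0$ gives
$$\frac1{nk|\Delta|}\sum_i(s_i-s)_+\to e^{-g(E)s}.$$
The left side is convex in $s$, so its derivatives converge as well. Thus $\#\{i:s_i>s\}/(nk|\Delta|)\to g(E)e^{-g(E)s}$ in probability for $s>0$. By Lemma \ref{known}(a), the number of eigenvalues in $\Delta$ is $(g(E)+o(1))nk|\Delta|$ w.o.p. The last assertion follows.
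\end{proof}

\section{Proof of Theorem \ref{gauss}}

In this section ``w.o.p.'' refers to powers of $n$. We use standard facts about the GUE \cite{Mehta,BGK}. Its one-point function divided by $n$ is bounded, and tends to $\rho$ uniformly away from $\pm2$. Its two-point function is $O(n^2)$, and its eigenvalues are rigid as in Lemma \ref{known}(a). We need two lemmas about a pair $\mH$ and $\mH'=c\mH+\sqrt{1-c^2}\,\mG$, where $\mH,\mG$ are independent GUE matrices and $|c|<1$.

\begin{lem}\label{cov}
If $f_1,f_2$ are bounded and supported in $\Omega_\kappa$, then
$$|{\rm Cov}(\Tr f_1(\mH),\Tr f_2(\mH'))|\le\frac{Cn^2\|f_1\|_1\|f_2\|_1}{\sqrt{n(1-|c|)}} .$$
\end{lem}

\begin{proof}
Let $\varphi_l$ be the orthonormal Hermite functions for the weight $e^{-nx^2/2}$. By the Eynard--Mehta formula \cite{EM}, the covariance is the integral of $f_1(x)f_2(y)$ against
$$\Big(\sum_{l<n}c^{\,n-l}\varphi_l(x)\varphi_l(y)\Big)\Big(\sum_{l\ge n}c^{\,l-n}\varphi_l(x)\varphi_l(y)\Big).$$
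The first sum is $O(n)$ by the Cauchy--Schwarz inequality. For $l\ge n$, the Plancherel--Rotach asymptotics give $\varphi_l^2\le C\sqrt{n/l}$ on $\Omega_\kappa$. So the second sum is $O(\sqrt{n/(1-|c|)})$.
\end{proof}

\begin{lem}\label{overlap}
If $1-|c|\ge n^{-o(1)}$, then w.o.p.\ all unit eigenvectors $u$ of $\mH$ and $u'$ of $\mH'$ satisfy $|\langle u,u'\rangle|^2\le n^{-1/20+o(1)}$.
\end{lem}

\begin{proof}
Let $\eta=n^{-1/10}$, $z\in[-2,2]+\ii\eta$ and $R=(\mH'-z)^{-1}$. Put $\mathsf m=\int(t-z)^{-1}\gamma(dt)$. Then $\Im\mathsf m\ge\sqrt\eta/C$, and $|\tr_nR-\mathsf m|\le n^{-1/2}$ w.o.p. Gaussian integration by parts in $\mG$ gives, w.o.p.,
$$\big(c\mH-z-(1-c^2)\mathsf m\big)\,\E(R\mid\mH)=\mI_n+O(n^{-1/2}\eta^{-1}).$$
Hence $\|\E(R\mid\mH)\|\le n^{o(1)}\eta^{-1/2}$. The function $\langle u,Ru\rangle$ is $\eta^{-2}$-Lipschitz in $\mG$. By Gaussian concentration, it is w.o.p.\ within $1$ of its conditional mean.

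Apply this on an $\eta$-spaced grid of points $z$. Every eigenvalue of $\mH'$ is w.o.p.\ within $\eta$ of some $\Re z$, and then $|\langle u,u'\rangle|^2\le2\eta|\langle u,Ru\rangle|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
Let $I$ be a finite union of bounded intervals, and write $N=N_{E,I}$. The matrix $\mH_t=(\mA_n+t\mB_n)/\sqrt{1+t^2}$ is GUE, and $N(t)$ counts its eigenvalues in
$$J_t=\frac{E+I/(nk)}{\sqrt{1+t^2}} .$$
For $t,t'\in[-2,2]$, the correlation $c$ of $\mH_t$ and $\mH_{t'}$ satisfies $1-|c|\ge|t-t'|^2/C$. Let $\psi_t$ be the integrand in the definition of $g(E)$. Then
\begin{equation}\label{first}
k\,\E N(t)\le C,\qquad k\,\E N(t)\to|I|\psi_t,\qquad\E N(t)(N(t)-1)\le Ck^{-2}.
\end{equation}
The limit is locally uniform away from the at most two points where $|E|=2\sqrt{1+t^2}$. In particular $\E\Pi_E(I)\to g(E)|I|$. By Kallenberg's criterion \cite{Kallenberg}, it remains to prove that $\bP(\Pi_E(I)=0)\to e^{-g(E)|I|}$.

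Let $\cT$ be the set of $t\in\Omega_\kappa$ with $E/\sqrt{1+t^2}\in\Omega_\kappa$, and put $\theta=|I|\int_{\cT}\psi_t\,\gamma(dt)$. By \eqref{first}, the $w_i\notin\cT$ produce $g(E)|I|-\theta+o(1)$ points on average, which is small for small $\kappa$. So it suffices to show that
\begin{equation}\label{void}
\bP\big(N(w_i)=0\text{ for all }w_i\in\cT\big)\to e^{-\theta}.
\end{equation}
After passing to a subsequence, either $n\le k^D$ for some $D$, or $k=n^{o(1)}$.

\emph{Case 1: $n\le k^D$.}
Here we use the randomness of $\MW_k$. We claim that the random measure $kN(t)\gamma(dt)$ on $\cT$ converges weakly, in probability, to $|I|\psi_t\gamma(dt)$. Its mean converges by \eqref{first}. For bounded $\varphi$ supported in $\cT$, Lemma \ref{cov} and \eqref{first} give
$${\rm Var}\Big(k\int\varphi N\,dt\Big)\le C\iint_{\cT^2}\min\Big(k,\frac1{\sqrt n\,|t-t'|}\Big)dt\,dt'\le\frac{C\log(nk)}{\sqrt n}.$$
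This proves the claim if $k\le n^{100}$.

For larger $k$, put $h=n^{-20}$. Given $\mH_t$, the derivative $\la_j'(t)$ is Gaussian with variance $1/(n(1+t^2))$. So, at a fixed $t\in[-3,3]$, the probability that some $j$ has
$$|\la_j(t)-E|\le10h\quad\text{and}\quad\min(d_j(t),|\la_j'(t)|)\le h^{1/4}$$
is $O(n^2h^{5/4})$. With probability tending to $1$, this happens at no point of an $h$-spaced grid, and $\|\mB_n\|\le3$.

Recall that $|\la_j''|\le2\|\mB_n\|^2/d_j$. Suppose $|t|\le2$ and $|\la_j(t)-E|\le h$. On $[t-h,t+h]$, the speed $|\la_j'|$ is then at least $h^{1/4}/2$ and is constant up to a factor $1+O(h^{1/2})$. There are at most $n$ crossings $\la_j(t_*)=E$. Therefore, for Lipschitz $\varphi$ supported in $\cT$ and all $k\ge n^{100}$,
$$k\int\varphi N\,dt=\frac{|I|}n\sum_{\la_j(t_*)=E}\frac{\varphi(t_*)}{|\la_j'(t_*)|}+O(h^{1/4}).$$
The sum does not depend on $k$, so the limit is the same as for $k=n^{100}$. By \eqref{first}, no mass accumulates at the boundary of $\cT$. The claim follows.

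The set $S=\{t\in\cT:N(t)\ge1\}$ is a union of $O(n)$ intervals, since $\det(\mA_n+t\mB_n-x)$ has degree $n$ in $t$. By the claim and \eqref{first}, $k\gamma(S)\to\theta$ in probability. As the limit measure has no atoms, $k\sup_y|S\cap[y,y+1/k]|\to0$ in probability. Proposition \ref{thin}(b), applied conditionally on the blocks, gives \eqref{void}.

\emph{Case 2: $k=n^{o(1)}$.}
Here we use the randomness of the blocks. The principle that small eigenvector overlaps decouple Dyson Brownian motions is taken from \cite{CES}.

Discard the $w_i$ that have a neighbor within $k^{-2}$. By \eqref{fewgaps} and \eqref{first}, they produce $o(1)$ points on average. Condition on $\MW_k$, and let $t_1,\dots,t_m\in\cT$ be distinct remaining eigenvalues.

Bound $\mathbf 1_{J_{t_j}}$ above or below by an $nk^2$-Lipschitz function $0\le f_j\le1$ that differs from it on a set of measure $O(1/(nk^2))$. For a small $\eps>0$, let $F_j(\mH)$ be the sum of the $\lfloor n^\eps\rfloor$ largest values of $f_j$ at the eigenvalues of $\mH$. Then $F_j=\Tr f_j$ w.o.p. Also $0\le F_j\le n^\eps$, and $F_j$ is $n^{1+\eps}k^2$-Lipschitz for the operator norm.

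Let $\mA_n$ and $\mB_n$ evolve by independent stationary Ornstein--Uhlenbeck processes, with semigroup $P_sF(\mH)=\E F(e^{-s/2}\mH+\sqrt{1-e^{-s}}\,\mG)$. For $s>0$, the function $P_sF_j$ is smooth and unitarily invariant, with the same bounds as $F_j$. So its gradient at $\mH$ commutes with $\mH$ and has trace norm at most $n^{1+\eps}k^2$.

Put $s_0=n^{-39/40}$. Each $(P_{s_0-s}F_j)(\mH_{t_j}(s))$ is a martingale. The cross-variation of two of them has density at most $n^{-1}$ times the modulus of the trace of the product of their gradients. By Lemma \ref{overlap}, its expectation is at most $n^{1+2\eps-1/20+o(1)}$. It\^o's formula gives
$$\E\prod_jF_j(\mH_{t_j})=\E\prod_jP_{s_0}F_j(\mH_{t_j})+O(n^{m\eps-1/40+o(1)}).$$
By Lemma \ref{cov} with $c=e^{-s_0}$, the variance of $P_{s_0}F_j(\mH_{t_j})$ is $O(n^{-1/80})$. Replace all factors but one by their means. For small $\eps$ this yields
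\begin{equation}\label{factor}
\E\prod_jF_j(\mH_{t_j})=\prod_j\E F_j(\mH_{t_j})+O(n^{-1/200}).
\end{equation}
The error is smaller than every power of $k$. Hence, uniformly,
$$\E\prod_jN(t_j)=k^{-m}\Big(\prod_j|I|\psi_{t_j}+o(1)\Big).$$

The variance bound was not needed for one factor in \eqref{factor}. In that factor we may omit the largest value of $f_j$ from the sum. With the upper functions $f_j$, this gives $\E\,(N(t_1)-1)_+\prod_{j\ge2}N(t_j)=O(k^{-m-1})$. So the last display also holds for the indicators $\mathbf 1_{\{N(t_j)\ge1\}}$.

Summing over the tuples, the $m$th factorial moment of the number of remaining $w_i\in\cT$ with $N(w_i)\ge1$ tends to $\theta^m$. This number is therefore asymptotically Poisson, and \eqref{void} follows.
\end{proof}

\section{Applications}

\subsection{Other random blocks}
Theorem \ref{main} may be applied conditionally on blocks that are independent of $\MW_k$. By passing to subsequences, it is enough that its hypotheses hold in probability.

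\begin{prop}\label{apps}
Let $\MW_k$ be $\mathbf{Wigner}(k)$, let $n\to\infty$ with $n\le k^D$, and let $\MW_k,\mA_n,\mB_n$ be independent. Assume one of the following.
\begin{enumerate}
\item[(a)] $\mA_n$ is GUE, and $\mB_n$ is a complex Wishart matrix with shape parameter $p_n$, normalized as in \cite{Oraby}, where $p_n/n$ has a limit in $(1,\infty)$.
\item[(b)] $\mA_n$ is $\mathbf{Wigner}(n)$ and $\mB_n=\mI_n$.
\end{enumerate}
Then (P) and the exponential spacing law hold at every $E$ with $g(E)>0$, for windows $\Delta$ as in Theorem \ref{main}.
\end{prop}

\begin{proof}
In (a), the spectrum of $\mB_n$ stays in a compact subset of $(0,\infty)$. Each $\psi(t;\cdot)$ is a free convolution with $\gamma$, so it has no atoms. By \cite{APSSS}, for a GUE matrix plus any fixed Hermitian matrix, the expected number of pairs of eigenvalues in an interval $J$ is at most $(Cn|J|)^2$. Cover $\Delta$ by $O(nk|\Delta|)$ overlapping intervals of length $2L/(nk)$. The expression in (S) then has expectation $O(1/k)$.

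In (b), $\psi(t;\cdot)$ is a translate of $\gamma$. The expression in (S) is at most the proportion of eigenvalues of $\mA_n$ with a neighbor within $L/(nk)$. This tends to $0$ by \eqref{fewgaps}.
\end{proof}

In case (b) the two Wigner matrices play symmetric roles. So the bound on $n$ is no restriction: take $k$ to be the larger order.

\subsection{Arbitrary blocks}
Without the hypotheses of Theorem \ref{main}, the local spectrum need not be Poisson. After averaging over the energy, it still does not depend on the law of the entries of $\MW_k$.

\begin{prop}
Let $\mA_n,\mB_n$ be arbitrary non-random Hermitian matrices with $n\le k^D$. Let $x$ be uniform in a fixed bounded interval $\Delta$ and independent of $\MW_k$. For bounded intervals $I_1,\dots,I_p$, the total variation distance between the laws of $(\Pi_x(I_l))_{l\le p}$ for $\mathbf{Wigner}(k)$ and for the GOE tends to $0$ as $k\to\infty$.
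\end{prop}

\begin{proof}
Put $N=\sum_lN_{x,I_l}$. For every $t$, the mean of $N(t)$ over $x$ is $O(1/k)$. So the $w_i\notin\Omega_\kappa$ produce $O(\kappa)+o(1)$ points on average. Also $k\int_{-2}^2N\,dt\le M$, except for a proportion $O(1/M)$ of the energies.

For almost every $x$, the vector $(N_{x,I_l}(t))_l$ is a step function of $t$ with $O(n)$ jumps. Apply Proposition \ref{thin}(a) to its nonzero level sets in $\Omega_\kappa\cap\{N\le M^2\}$, together with the set $\Omega_\kappa\cap\{N>M^2\}$. The last set has measure at most $1/(Mk)$, so it contains an eigenvalue with probability $O(1/M)+o(1)$. Let $k\to\infty$, then $M\to\infty$, then $\kappa\to0$.
\end{proof}

\subsection{Comments on the two indices}
\subsubsection{}
Neither limit in Theorem \ref{gauss} can be dropped. For $n=1$, the matrix $\bB_{n,k}$ is an affine image of $\MW_k$. For $k=1$, it is a multiple of a GUE matrix. Both have level repulsion.

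\subsubsection{}
Take $\mA_n={\rm Diag}(1/n,2/n,\dots,1)$ and $\mB_n=\mI_n$, and let $\MW_k$ be made of signs. Condition (S) holds trivially. So this sum of an arithmetic progression and a Wigner spectrum has Poisson statistics whenever $n\to\infty$ and $n\le k^D$.

The same example shows that Theorem \ref{main} needs some bound on $n$. For each $k$, only finitely many numbers $w$ can be eigenvalues of $\MW_k$. By Dirichlet's theorem, there are arbitrarily large $n$ for which all the numbers $nw$ are within $k^{-2}$ of integers. The whole spectrum of $\bB_{n,k}$ then lies within $1/(nk^2)$ of $n^{-1}\mathbb Z$. Thus $\Pi_x(I)=0$ for all but a proportion $O(1/k)$ of the energies, and (P) fails. We do not know the largest admissible growth of $n$.

\end{document}
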